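\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HK}{\mathscr{H}_{K}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sin}{S_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The optimal rate for maximum variance unfolding]{Maximum variance unfolding: exact recovery and the optimal rate via positive definite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

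\begin{abstract}
Manifold learning leads to an optimization over a convex set of positive definite (p.d.) kernels. Among the kernels which do not increase the distance between data points at most $r$ apart, maximum variance unfolding (MVU) selects one of largest variance. Arias-Castro and Pelletier asked how fast its solutions converge. The known bounds pass through shortest paths, and have order $r^{2}+(\eps/r)^{2}$ for a sample of resolution $\eps$. We show that the second term is absent for evenly spread samples, once $r$ exceeds a constant multiple of $\eps$. The manifold may be isometric to any convex body, or to any domain which is star-shaped with respect to a ball around its mean. Flat data are recovered exactly. Curved data with normal noise of size $\sigma$ are recovered with mean error $O(\eps^{2}+\sigma)$, and no method does better over this class of samples. For $n$ random points in dimension $d$, the bound for MVU improves from $(\log n/n)^{1/d}$ to $(\log n/n)^{2/d}$. The main step is that the variance decreases linearly with the distance from the true kernel.
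\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{Maximum variance unfolding} (MVU) is one of the standard methods of nonlinear dimension reduction \cite{WSS04,WS06,SBXD06}. Its input is a sample from a manifold isometric to a domain $\Omega\subset\R^{d}$, and its purpose is to find the coordinates of the sample in $\Omega$. The method learns a \emph{positive definite} (p.d.) kernel. It maximizes the variance over the centered kernels which lengthen no edge of the $r$-neighborhood graph of the data. The leading eigenfunctions of the optimal kernel are then used as features.

Arias-Castro and Pelletier proved that MVU is consistent when $\Omega$ is convex, and they found a rate for the optimal value. The first open problem in \cite[Section 5]{AP13} asks for the rate of the \emph{solutions}. As they note, this requires knowing how quickly the variance falls off near its maximizers. The best bounds known to us are those of \cite{PG12} and \cite[Section 5.2]{AJP20}. They assume convexity, and they control the error by the relative error of shortest paths in the graph, as for Isomap \cite{TSL00}. For a sample of resolution $\eps$ that error is $O(r^{2}+(\eps/r)^{2})$ \cite{AL19}, so the bound is at best of order $\eps$. Yet the optimal order for the embedding problem is $\eps^{2}$, which Arias-Castro and Chau \cite{AC23} attain by first reconstructing a mesh. A related semidefinite program, with two-sided constraints and minimal trace, is studied in \cite{JM13}. The bound there does not tend to zero for manifold data, and variance maximization is left as a direction for further work.

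Our choice of problem was prompted by Jorgensen, Song and Tian \cite{JST23}. They select features by maximizing a spectral variance criterion over a convex set of p.d. kernels, so that the kernel itself is the unknown. We also treat their criterion on the convex set defined by the neighborhood graph, and MVU is the limit of large ridge parameter. In MVU, all constraints are linear in the difference between the true kernel and a competitor, and this difference has a definite sign on affine dependencies. We use this to bound the cost of discretization by a small multiple of the competitor's own loss of variance. The cost can then be absorbed, and no sampling term remains.

The outcome is that the true kernel is a sharp maximum (Theorem \ref{thm:main}). Hence MVU is exact on flat data as soon as $r\geq L\eps$, for a constant $L$. At that radius shortest paths need not even be consistent. On curved data the mean error is $O(r^{2})$ (Theorem \ref{thm:rate}). This order is attained, and for the best $r$ it is minimax over deterministic regular samples (Section \ref{sec:sharp}). Convexity is relaxed to a star-shape condition, which is close to necessary for simply connected planar domains. We do not treat manifolds with intrinsic curvature. We also do not claim that our root mean square bound is optimal, or that MVU is minimax for random samples.

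Three classical devices appear in the proofs: comparison of quadratic forms along paths \cite{DS91}, local reproduction of affine functions \cite{Wen05}, and the stress of a parallelogram from tensegrity theory \cite{Con82}.

\section{Overview}\label{sec:over}

We begin with the sampling model and the convex set of kernels. The scheme is
\[
\text{latent points }x\;\rightsquigarrow\;\text{data }\xi(x)\;\rightsquigarrow\;\text{optimal kernel }\widehat{K}\;\rightsquigarrow\;\text{features }F_{\widehat{K}}(x)\in\R^{d}.
\]
Fix $d\geq1$, $0<\rho\leq1$ and $A\geq1$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $d,\rho,A$, and which may change from line to line. Balls $B(p,t)$ are closed.

\begin{defn}\label{def:reg}
A pair $(\Omega,\mu)$ is \emph{$\eps$-regular} if
\begin{enumerate}
\item $\Omega\subset B(0,1)$ is compact, and $(1-t)x+ty\in\Omega$ for all $x\in\Omega$, $|y|\leq\rho$ and $0\leq t\leq1$;
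\item $\mu$ is a probability measure with mean $0$ and finite support $X\subset\Omega$;
\item $A^{-1}t^{d}\leq\mu(B(p,t))\leq At^{d}$ for all $p\in\Omega$ and $\eps\leq t\leq1$.
\end{enumerate}
\end{defn}

We write $\mu(z)$ for $\mu(\{z\})$. The upper bound in (iii) extends to all $p\in\R^{d}$ and $t\geq\eps$, with $2^{d}A$ in place of $A$. Condition (i) gives
\begin{equation}\label{eq:ball}
B\big((1-t/2)q,\rho t/2\big)\subset\Omega\cap B(q,t),\qquad q\in\Omega,\ 0<t\leq1.
\end{equation}
It also shows that
\begin{equation}\label{eq:poly}
\text{any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $3|x-y|/\rho$.}
\end{equation}
Indeed, take the polygon $x,(1-t)x,(1-t)y,y$ with $t=\min(1,|x-y|/\rho)$.

\begin{example}\label{exa:iid}
Let $P$ have mean $0$ and a density bounded above and below on a compact set $\Omega\subset B(0,1/2)$ which satisfies (i) with $2\rho$ in place of $\rho$. Every convex body qualifies, after a translation and a scaling. By \eqref{eq:ball}, $P(B(p,t))\asymp t^{d}$ for $p\in\Omega$ and $t\leq1$. Draw $n$ independent points from $P$. Chernoff's inequality, with a union bound over an $\eps/4$-net of centers and over dyadic radii, gives (iii) for the empirical measure with
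\[
\eps=C(\log n/n)^{1/d}.
\]
By Hoeffding's inequality the sample mean has norm at most $\rho$. So for large $n$, with probability at least $1-1/n$, the pair recentered at the sample mean is $\eps$-regular. Here $A$ and $C$ depend on $P$.
\end{example}

\begin{defn}\label{def:data}
Let $\kappa\geq1$. Let $\psi$ be a $C^{2}$ map from the $1/\kappa$-neighborhood of $\Omega$ into a Euclidean space, with
\[
\|d\psi(v)\|=|v|,\qquad\|d^{2}\psi(v,v)\|\leq\kappa|v|^{2},
\]
and with $|x-y|\leq\kappa\|\psi(x)-\psi(y)\|$ on $\Omega$. The \emph{data} are the points
\[
\xi(x)=\psi(x)+\zeta(x),\qquad x\in X,
\]
together with their weights $\mu(x)$. The noise $\zeta(x)$ is any vector of norm at most $\sigma$ which is orthogonal to the range of $d\psi$ at $x$.
\end{defn}

Let $K$ be a real p.d. kernel on $X$, possibly singular, with reproducing kernel Hilbert space $\HK$. Put $K_{x}=K(\cdot,x)$ and $d_{K}(x,y)=\|K_{x}-K_{y}\|_{\HK}$. We call $K$ \emph{centered} if $\int K_{x}\,d\mu(x)=0$. Let $T_{K}:\HK\to L^{2}(\mu)$ be the inclusion. We identify $K$ with the integral operator $T_{K}T_{K}^{*}$, and denote its eigenvalues by $\lambda_{1}\geq\lambda_{2}\geq\cdots$ and its orthonormal eigenfunctions by $\phi_{j}$. Its \emph{features} are
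\[
F_{K}(x)=\big(\sqrt{\lambda_{j}}\,\phi_{j}(x)\big)_{j\leq d}\in\R^{d}.
\]

For $\varphi\in L^{2}(\mu)$, let $f\in\HK$ minimize $\|\varphi-T_{K}f\|^{2}+\alpha\|f\|^{2}$. The criterion of \cite[Section 4]{JST23} is
\[
\alpha\|f\|_{\HK}^{2}+\|T_{K}f\|_{L^{2}(\mu)}^{2}=\langle\varphi,K(\alpha+K)^{-1}\varphi\rangle_{L^{2}(\mu)}.
\]
There are no labels in our problem, so we sum over an orthonormal basis of functions $\varphi$, and we normalize by the factor $\alpha$.

\begin{defn}
Set
\[
V_{\alpha}(K)=\sum_{j}\frac{\alpha\lambda_{j}}{\alpha+\lambda_{j}},\qquad V_{\infty}(K)=\tr K=\int K(x,x)\,d\mu(x).
\]
Let $\mathscr{C}_{r}$ be the convex set of centered p.d. kernels $K$ such that
\[
d_{K}(x,y)\leq\|\xi(x)-\xi(y)\|\quad\text{whenever}\quad\|\xi(x)-\xi(y)\|\leq r.
\]
Such pairs are called \emph{edges}. MVU is the maximization of $V_{\infty}$ over $\mathscr{C}_{r}$.
\end{defn}

The program uses only the data, and $X$ enters as an index set. The target is the kernel $K_{0}(x,y)=x\cdot y$. For a centered $K$, define its \emph{slack} and its \emph{error} by
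\[
s(x,y)=|x-y|^{2}-d_{K}(x,y)^{2},\qquad\Err(K)=\iint|s|\,d\mu\,d\mu.
\]

\begin{question}\label{q}
~
\begin{enumerate}
\item How fast does $V_{\alpha}$ decrease as $K$ moves away from $K_{0}$?
\item If $\widehat{K}$ maximizes $V_{\alpha}$ over $\mathscr{C}_{r}$, how small is $\Err(\widehat{K})$, and how close is $F_{\widehat{K}}(x)$ to $x$?
\end{enumerate}
\end{question}

The next example shows why one cannot argue one pair at a time.

\begin{example}\label{exa:grid}
Let $X$ be a square grid in the plane, let $\xi(x)=x$, and let $r$ be a fixed multiple of the spacing. The edges have finitely many directions. So there is a vector $v$ with $|v|>1$ and $|v\cdot(x-y)|\leq|x-y|$ on every edge. The kernel $(v\cdot x)(v\cdot y)$ lies in $\mathscr{C}_{r}$. It stretches a fixed fraction of all pairs by a fixed factor, however fine the grid. In particular, graph distances do not converge to Euclidean distances.
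\end{example}

For a signed measure $a$ on $X$, write $\overline{a}=\int x\,da$ and $K_{a}=\int K_{x}\,da(x)$. On signed measures of total mass zero, define the bilinear form
\begin{equation}\label{eq:D}
D(a,b)=\overline{a}\cdot\overline{b}-\langle K_{a},K_{b}\rangle_{\HK}=-\frac{1}{2}\iint s\,da\,db,\qquad D(a)=D(a,a).
\end{equation}
Then $s(x,y)=D(\delta_{x}-\delta_{y})$ and $(K_{0}-K)(x,y)=D(\delta_{x}-\mu,\delta_{y}-\mu)$. Hence
\begin{equation}\label{eq:basic}
\tr K_{0}-\tr K=\frac{1}{2}\iint s\,d\mu\,d\mu,\qquad\iint|K-K_{0}|\,d\mu\,d\mu\leq2\Err(K).
\end{equation}

\begin{lem}\label{lem:alg}
Let $a=a_{1}+\dots+a_{J}$, where all the measures have mass zero.
\begin{enumerate}
\item If $\overline{a}=0$, then $D(a)=-\|K_{a}\|^{2}\leq0$.
\item If $\overline{a_{k}}=t_{k}\overline{a}$, where $t_{k}>0$ and $\sum t_{k}=1$, then $D(a)\geq\sum D(a_{k})/t_{k}$.
\item If all $\overline{a_{k}}$ are equal, then
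\[
|D(a)|\leq J\sum_{k\leq J}|D(a_{k})|+J^{3}\sum_{k<J}|D(a_{k+1}-a_{k})|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is read from \eqref{eq:D}. In (ii) we have $|\overline{a}|^{2}=\sum|\overline{a_{k}}|^{2}/t_{k}$, while $\|K_{a}\|^{2}\leq\sum\|K_{a_{k}}\|^{2}/t_{k}$ by Cauchy--Schwarz. For (iii), use the identity
\[
D(a)=J\sum_{k}D(a_{k})-\sum_{j<k}D(a_{j}-a_{k}).
\]
By (i) and Cauchy--Schwarz, $|D(a_{j}-a_{k})|\leq J\sum_{l}|D(a_{l+1}-a_{l})|$.
\end{proof}

\begin{lem}\label{lem:mom}
Let $q\in\Omega$ and $16d\eps/\rho\leq t\leq1$. For any $v,p\in\R^{d}$ there are signed measures $\omega$ and $\vartheta$ on $X\cap B(q,t)$ such that
\begin{enumerate}
\item $\omega$ has mass $0$, $\overline{\omega}=v$, and $|\omega|\leq C|v|\,t^{-d-1}\mu$;
\item $\vartheta$ has mass $1$, $\overline{\vartheta}=p$, and $|\vartheta|\leq C(1+|p-q|/t)\,t^{-d}\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
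Put $q_{0}=(1-t/2)q$ and $q_{j}=q_{0}+(\rho t/4)e_{j}$ for $1\leq j\leq d$. Let $\mu_{j}$ be $\mu$ conditioned on $B(q_{j},\rho t/(16d))$. These balls lie in $\Omega\cap B(q,t)$ by \eqref{eq:ball}, and $\mu_{j}\leq Ct^{-d}\mu$. The matrix with columns $\overline{\mu_{j}}-\overline{\mu_{0}}$ is $(\rho t/4)(I+E)$ with $\|E\|\leq1/2$. So $v=\sum c_{j}(\overline{\mu_{j}}-\overline{\mu_{0}})$ with $|c_{j}|\leq C|v|/t$. Take $\omega=\sum c_{j}(\mu_{j}-\mu_{0})$. For (ii), take $\vartheta=\mu_{0}+\omega$ with $v=p-\overline{\mu_{0}}$.
\end{proof}

\section{Local slack of a kernel}\label{sec:local}

The answer to Question \ref{q} has three parts. (i) In this section we show that the short pairs which point toward the center of $\Omega$ control the slack of all short pairs. (ii) In Section \ref{sec:opt} we show that slack on these inward pairs costs variance. (iii) In Section \ref{sec:mvu} we pass from kernels to features.

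Throughout this section and the next, $(\Omega,\mu)$ is $\eps$-regular, $L\eps\leq r\leq1$, $\Delta\geq0$, and $K$ is a centered p.d. kernel with
\begin{equation}\label{eq:hyp}
d_{K}(x,y)^{2}\leq|x-y|^{2}+\Delta\qquad\text{whenever }|x-y|\leq r.
\end{equation}
No lower bound on $d_{K}$ is assumed. Put
\[
N=\lceil20/(\rho r)\rceil,\qquad h=1/N,\qquad\eta=\eps/h,\qquad\gamma=\rho/16,\qquad\lambda=\gamma/4.
\]
Then $\rho r/21\leq h\leq\rho r/20$ and $\eta\leq21/(\rho L)$. We take $L$ so large that $\eta\leq\rho\lambda/(64d)$. Lemma \ref{lem:mom} then applies at every scale between $\lambda h/4$ and $1$. The final choice of $L$ is made in Theorem \ref{thm:main}, and \emph{the constants $c,C$ do not depend on it}.

We weight each point by its depth,
\[
w(x)=h+\dist(x,\R^{d}\setminus\Omega).
\]
If $|x-y|\leq\Lambda h$, then $w(x)\leq(1+\Lambda)w(y)$. So for $g\geq0$ and $\Lambda\geq1$, Fubini's theorem gives
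\begin{equation}\label{eq:avg}
\int w(x)\Big(h^{-d}\int_{B(x,\Lambda h)}g\,d\mu\Big)d\mu(x)\leq C\Lambda^{d+1}\int wg\,d\mu.
\end{equation}

\begin{defn}
For $t>0$, set
\[
m_{t}(x)=h^{-d}\int_{B(x,th)}|s(x,y)|\,d\mu(y),\qquad S_{t}=h^{-2}\int w\,m_{t}\,d\mu,\qquad S=S_{5}.
\]
A pair $(z,z')\in X^{2}$ is \emph{inward} if $|z'-(1-h)z|\leq\gamma h$. Set
\[
\Sin=h^{-d-2}\iint_{\text{inward}}w(z)\,|s(z,z')|\,d\mu(z)\,d\mu(z'),\qquad R=\eta S+\Delta h^{-2}.
\]
\end{defn}

All our remainders will be $O(R)$. We also use the function
\[
M(x)=m_{5}(x)+h^{-d}\int_{B(x,5h)}m_{5}\,d\mu.
\]
By \eqref{eq:avg},
\begin{equation}\label{eq:M}
\int wM\,d\mu\leq Ch^{2}S.
\end{equation}

Next we represent points of $\Omega$ by measures on the sample.

\begin{defn}
A \emph{node} is a pair $(p,z)\in\Omega\times X$ with $|p-z|\leq3\eps$. We call $z$ its \emph{anchor}. Its \emph{measure} is $\pi=\delta_{z}+\omega$, where $\omega$ comes from Lemma \ref{lem:mom}(i) with $q=p$, $t=h$ and $v=p-z$. A \emph{random anchor} of $p$ is a point $Z$ drawn from $\mu$ conditioned on $B(p,3\eps)$.
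\end{defn}

Thus $\pi$ has mass one, $\overline{\pi}=p$, and $|\omega|\leq C\eta h^{-d}\mu$. The node $(x,x)$ has measure $\delta_{x}$. A random anchor of $p$ satisfies
\begin{equation}\label{eq:anchor}
c\,\eps^{-d}\mu(z)\leq\mathbb{P}(Z=z)\leq C\eps^{-d}\mu(z),\qquad|z-p|\leq3\eps.
\end{equation}

\begin{lem}\label{lem:step}
Let $(p,z)$ and $(p',z')$ be nodes with measures $\pi,\pi'$, and let $|p-p'|\leq3h$. Then
\[
\big|D(\pi-\pi')-|s(z,z')|\big|\leq2\Delta+C\eta\big(M(z)+M(z')\big).
\]
\end{lem}

\begin{proof}
All the points involved are within $5h\leq r$ of each other. Write $\pi-\pi'=(\delta_{z}-\delta_{z'})+(\omega-\omega')$ and expand by \eqref{eq:D}. The first term is $s(z,z')$, which is within $2\Delta$ of $|s(z,z')|$ by \eqref{eq:hyp}. In absolute value, the cross term is at most $C\eta(m_{5}(z)+m_{5}(z'))$, and the last term is at most $C\eta^{2}M(z)$.
\end{proof}

\begin{lem}\label{lem:par}
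We have $S_{\lambda}\leq C(\Sin+R)$.
\end{lem}

\begin{proof}
Let $x,x'\in X$ with $|x-x'|\leq\lambda h$. The points $p=(1-h)x$ and $p'=p+x'-x$ lie in $\Omega$. Give them random anchors $Z,Z'$, and let $\pi,\pi'$ be the measures of these nodes. Since $\lambda h+3\eps\leq\gamma h$, both $(x,Z')$ and $(x',Z)$ are inward.

Every quadratic form satisfies the quadrilateral identity
\begin{multline*}
D(\delta_{x}-\delta_{x'})+D(\delta_{x'}-\pi')+D(\pi'-\pi)+D(\pi-\delta_{x})\\
=D(\delta_{x}-\pi')+D(\delta_{x'}-\pi)+D(\delta_{x}-\delta_{x'}+\pi'-\pi).
\end{multline*}
The last term is nonpositive by Lemma \ref{lem:alg}(i). Apply Lemma \ref{lem:step} to the other six, and drop three nonnegative terms on the left. This gives
\begin{multline}\label{eq:par}
|s(x,x')|\leq|s(x,Z')|+|s(x',Z)|+12\Delta\\
+C\eta\big(M(x)+M(x')+M(Z)+M(Z')\big).
\end{multline}

For fixed $x$, the event $Z'=z$ confines $x'$ to a ball of radius $3\eps$. For fixed $x'$, the event $Z=z$ confines $x$ to a ball of radius $4\eps$. By \eqref{eq:anchor},
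\[
\int\mathbb{P}(Z'=z)\,d\mu(x')\leq C\mu(z),\qquad\int\mathbb{P}(Z=z)\,d\mu(x)\leq C\mu(z).
\]
Also $w(x)\leq2w(x')$, $|Z'-x|\leq2h$ and $|Z-x'|\leq2h$.

Now take expectations in \eqref{eq:par}, and integrate against $h^{-d-2}w(x)\,d\mu(x)\,d\mu(x')$ over $|x-x'|\leq\lambda h$. The left side becomes $S_{\lambda}$. The first two terms on the right give at most $C\Sin$, and the third at most $C\Delta h^{-2}$. The others give at most $C\eta S$, by \eqref{eq:avg} and \eqref{eq:M}.
\end{proof}

\begin{lem}\label{lem:double}
We have $S\leq CS_{\lambda}$.
\end{lem}

\begin{proof}
Let $x,y\in X$ with $|x-y|\leq5h$, and put $J=\lceil60/(\rho\lambda)\rceil$. By \eqref{eq:poly}, there are points $x=q_{0},q_{1},\dots,q_{J}=y$ in $\Omega$ with $|q_{j}-q_{j-1}|\leq\lambda h/4$. Put $\vartheta_{0}=\delta_{x}$ and $\vartheta_{J}=\delta_{y}$. For $0<j<J$, Lemma \ref{lem:mom}(ii) gives $\vartheta_{j}$ of mass one on $B(q_{j},\lambda h/4)$, with
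\[
\overline{\vartheta_{j}}=x+\frac{j}{J}(y-x),\qquad|\vartheta_{j}|\leq Ch^{-d}\mu.
\]
Apply Lemma \ref{lem:alg}(iii) to $a_{j}=\vartheta_{j}-\vartheta_{j-1}$. Each of the measures $a_{j}$ and $a_{j+1}-a_{j}$ has support of diameter at most $\lambda h$, and none involves both $\vartheta_{0}$ and $\vartheta_{J}$. Since $s$ vanishes on the diagonal, \eqref{eq:D} yields
\[
|s(x,y)|\leq C\Big(m_{\lambda}(x)+m_{\lambda}(y)+h^{-d}\int_{B(x,Ch)}m_{\lambda}\,d\mu\Big).
\]
Integrate against $h^{-d-2}w(x)\,d\mu(x)\,d\mu(y)$ over $|x-y|\leq5h$, and use \eqref{eq:avg}.
\end{proof}

\begin{cor}\label{cor:local}
We have $\Sin\geq cS-R$.
\end{cor}

\begin{proof}
Combine Lemmas \ref{lem:par} and \ref{lem:double}.
\end{proof}

\section{Optimization over the convex set of kernels}\label{sec:opt}

We keep the assumptions of Section \ref{sec:local}, and turn to long pairs. Those with an end near the origin will supply the inward slack. The others only have to be bounded below by the remainder. Put
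\[
\nu=\tfrac{1}{2}\,\mu|_{B(0,\rho/4)},\qquad\mu'=\mu-\nu,\qquad U=\iint|s|\,d\mu\,d\nu.
\]
By \eqref{eq:basic} and the symmetry of $s$,
\begin{equation}\label{eq:split}
2(\tr K_{0}-\tr K)=\iint s\,d(\mu+\mu')\,d\nu+\iint s\,d\mu'\,d\mu'.
\end{equation}
Each of $\nu$, $\mu'$ and $\mu+\mu'$ has mass between $c$ and $2$. To draw a point from one of them means to draw from its normalization, which is at most $C\mu$.

Let $(p,z)$ and $(q,z')$ be nodes with $|q|\leq\rho/2$. The \emph{chain} between them consists of the nodes $(p_{k},Z_{k})$, $0\leq k\leq N$, where
\[
p_{k}=(1-kh)p+kh\,q\in\Omega,\qquad Z_{0}=z,\qquad Z_{N}=z'.
\]
The other $Z_{k}$ are random anchors, independent given the end nodes. Let $\pi_{k}$ be the measures of the nodes. Lemma \ref{lem:alg}(ii) and Lemma \ref{lem:step} give
\begin{equation}\label{eq:chain}
D(\pi_{N}-\pi_{0})\geq N\sum_{k<N}|s(Z_{k},Z_{k+1})|-\Theta,
\end{equation}
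where
\[
\Theta=2\Delta N^{2}+C\eta N\sum_{k=0}^{N}M(Z_{k}).
\]

\begin{lem}\label{lem:load}
Suppose that the end nodes are random, and that
\begin{equation}\label{eq:spread}
\mathbb{P}(Z_{k}=z)\leq C\mu(z)\qquad\text{for all $k$ and all $z\in X$.}
\end{equation}
Then $\E\Theta\leq CR$.
\end{lem}

\begin{proof}
Since $|q|\leq\rho/2$, the ball $B(p_{k},kh\rho/2)$ lies in $\Omega$. As $3\eps\leq h$, we get $w(Z_{k})\geq kh\rho/2$. So a given $z$ can occur as $Z_{k}$ for at most $Cw(z)/h$ values of $k$. By \eqref{eq:spread} and \eqref{eq:M},
\[
\E\sum_{k}M(Z_{k})\leq Ch^{-1}\int wM\,d\mu\leq ChS.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:spread}
Suppose that $p_{k}=tx+y$, where $t\in[c,1]$ is fixed, the law of $x$ is at most $C\mu$, and $y$ is independent of $x$. Then $\mathbb{P}(|p_{k}-z|\leq3\eps)\leq C\eps^{d}$. By \eqref{eq:anchor}, a random anchor of $p_{k}$ satisfies \eqref{eq:spread}.
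\end{rem}

\begin{lem}\label{lem:fan}
We have
\[
\iint s\,d(\mu+\mu')\,d\nu\geq c(\Sin+U)-CR.
\]
\end{lem}

\begin{proof}
Draw $x$ from $\mu+\mu'$ and $y$ from $\nu$, independently, and take the chain from $(x,x)$ to $(y,y)$. In each $p_{k}$, one of $x,y$ has coefficient at least $1/2$. So \eqref{eq:spread} holds by Remark \ref{rem:spread}, and $\E\Theta\leq CR$.

We claim that every inward pair $(z,z')$ satisfies
\begin{equation}\label{eq:count}
\sum_{k<N}\mathbb{P}(Z_{k}=z,\,Z_{k+1}=z')\geq c\,h^{-d-1}w(z)\mu(z)\mu(z').
\end{equation}
Write $z'=(1-h)z+he$ with $|e|\leq\gamma$. Consider the integers $k\geq0$ for which
\[
t:=kh\leq\min\big(\gamma,\tfrac{1}{2}\dist(z,\R^{d}\setminus\Omega)\big).
\]
There are at least $cw(z)/h$ of them, and each has $k+1<N$. Fix one, and put
\[
y^{*}=tz+(1-t)e,\qquad x_{y}=\frac{z-ty}{1-t}.
\]
Since $|y^{*}|\leq\rho/8$ and $\eps\leq\eta\leq\rho/8$, the event $|y-y^{*}|\leq\eta$ has probability at least $c\eta^{d}$. Also $|x_{y}-z|\leq2t$, so $x_{y}\in\Omega$. A direct computation gives
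\begin{align*}
p_{k}-z&=(1-t)(x-x_{y}),\\
p_{k+1}-z'&=(1-t-h)(x-x_{y})+\frac{h}{1-t}(y-y^{*}).
\end{align*}
Both vectors have length at most $3\eps$ when $|y-y^{*}|\leq\eta$ and $|x-x_{y}|\leq\eps$.

Let $k\geq1$. Given $y$, the event $|x-x_{y}|\leq\eps$ has probability at least $c\eps^{d}$. By \eqref{eq:anchor}, the $k$th term of \eqref{eq:count} is at least
\[
c\,\eta^{d}\cdot\eps^{d}\cdot\eps^{-2d}\mu(z)\mu(z')=c\,h^{-d}\mu(z)\mu(z').
\]
If $k=0$, then $x_{y}=z$, and the event $x=z$ has probability at least $c\mu(z)$. The term is at least $c\eta^{d}\mu(z)\,\eps^{-d}\mu(z')$, which is the same bound. This proves \eqref{eq:count}.

By \eqref{eq:chain} and \eqref{eq:count}, $\E s(x,y)\geq c\Sin-CR$. Also $s(x,y)\geq-\Theta$, so $s(x,y)\geq|s(x,y)|-2\Theta$, and $\E s(x,y)\geq cU-CR$. Average the two inequalities.
\end{proof}

\begin{lem}\label{lem:rest}
We have $\iint s\,d\mu'\,d\mu'\geq-CR$.
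\end{lem}

\begin{proof}
Let $b=\overline{\mu'}/\mu'(X)$. Since $\overline{\mu'}=-\overline{\nu}$ and $\mu'(X)\geq\nu(X)$, we have $|b|\leq\rho/4$. Put $\tau=\rho/8$ and $Hx=(1-\tau)b+\tau x$. Then $|Hx|\leq\rho/2$ on $\Omega$.

Draw $x,x'$ independently from $\mu'$. Give $Hx$ and $Hx'$ independent random anchors, and let $\pi,\pi'$ be the measures of these nodes. Put $u=\delta_{x}-\pi$ and $u'=\delta_{x'}-\pi'$. Then
\[
\delta_{x}-\delta_{x'}=(u-u')+(\pi-\pi'),
\]
and the two parts have first moments $(1-\tau)(x-x')$ and $\tau(x-x')$. By Lemma \ref{lem:alg}(ii),
\[
s(x,x')\geq\frac{D(u-u')}{1-\tau}+\frac{D(\pi-\pi')}{\tau}.
\]
The measures $u,u'$ are independent with the same law, and $\E u$ has first moment $(1-\tau)(\E x-b)=0$. So Lemma \ref{lem:alg}(i) gives
\[
\E D(u-u')=2\E D(u)-2D(\E u)\geq2\E D(u).
\]

To bound $D(u)$, use the chain from $(x,x)$ to the node at $Hx$. In each of its points $x$ has coefficient at least $\tau$. To bound $D(\pi-\pi')$, use the chain between the nodes at $Hx$ and $Hx'$. There one of $x,x'$ has coefficient at least $\tau/2$. Both chains satisfy \eqref{eq:spread}, by Remark \ref{rem:spread}. Hence $\E D(u)$ and $\E D(\pi-\pi')$ are at least $-CR$, by \eqref{eq:chain} and Lemma \ref{lem:load}.
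\end{proof}

\begin{lem}\label{lem:global}
We have $\Err(K)\leq CU$.
\end{lem}

\begin{proof}
Put $g(x)=U+\int|s(x,y)|\,d\nu(y)$, so that $\int g\,d\mu=2U$. Lemma \ref{lem:mom}(ii), with $q=0$ and $t=\rho/4$, gives $\vartheta_{x}$ of mass one with $\overline{\vartheta_{x}}=x$ and $|\vartheta_{x}|\leq C\nu$. Put $a_{x}=\delta_{x}-\vartheta_{x}$. Then
\[
\delta_{x}-\delta_{y}=(a_{x}-a_{y})+(\vartheta_{x}-\vartheta_{y}).
\]
By \eqref{eq:D}, the numbers $|D(a_{x})|$, $|D(a_{x},\vartheta_{x}-\vartheta_{y})|$ and $|D(\vartheta_{x}-\vartheta_{y})|$ are at most $Cg(x)$, and likewise with $x$ and $y$ exchanged. Since $\overline{a_{x}}=\overline{a_{y}}=0$, Lemma \ref{lem:alg}(i) gives
\[
|D(a_{x}-a_{y})|\leq2|D(a_{x})|+2|D(a_{y})|.
\]
Thus $|s(x,y)|\leq C(g(x)+g(y))$, and we integrate.
\end{proof}

We can now answer Question \ref{q}(i).

\begin{thm}\label{thm:main}
There are $L,c,C>0$, depending only on $d,\rho,A$, with the following property. Let $(\Omega,\mu)$ be $\eps$-regular, and let $L\eps\leq r\leq1$. Then every centered p.d. kernel $K$ which satisfies \eqref{eq:hyp} has
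\begin{equation}\label{eq:main}
\tr K\leq\tr K_{0}-c\,\Err(K)+C\Delta/r^{2}.
\end{equation}
\end{thm}

\begin{proof}
Insert Lemmas \ref{lem:fan} and \ref{lem:rest} into \eqref{eq:split}, and apply Corollary \ref{cor:local}. We get
\[
\tr K_{0}-\tr K\geq c_{1}(S+U)-C_{1}\eta S-C_{1}\Delta h^{-2},
\]
where $c_{1},C_{1}$ do not depend on $L$. Choose $L$ so large that also $C_{1}\eta\leq c_{1}/2$. Then
\begin{equation}\label{eq:strong}
\tr K_{0}-\tr K\geq c(S+U)-C\Delta/r^{2}.
\end{equation}
Lemma \ref{lem:global} completes the proof.
\end{proof}

From now on $L$ is the constant of this theorem.

\begin{cor}\label{cor:alpha}
There is $\alpha_{0}=\alpha_{0}(d,\rho,A)$ such that, under the same assumptions and for $\alpha_{0}\leq\alpha\leq\infty$,
\[
V_{\alpha}(K)\leq V_{\alpha}(K_{0})-c\,\Err(K)+C\Delta/r^{2}.
\]
\end{cor}

\begin{proof}
Let $\alpha<\infty$ and $\Sigma=\int xx^{T}d\mu$. The function $V_{\alpha}$ is concave. Its gradient at $K_{0}$ is $\alpha^{2}(\alpha+K_{0})^{-2}=I-E$, where $E$ has the integral kernel
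\[
E(x,y)=x^{T}(2\alpha+\Sigma)(\alpha+\Sigma)^{-2}y,\qquad|E(x,y)|\leq2/\alpha.
\]
By \eqref{eq:basic}, $V_{\alpha}(K)-V_{\alpha}(K_{0})\leq\tr K-\tr K_{0}+4\Err(K)/\alpha$. Take $\alpha_{0}=8/c$, with $c$ from \eqref{eq:main}.
\end{proof}

\begin{cor}[Exact recovery]\label{cor:exact}
Let $(\Omega,\mu)$ be $\eps$-regular, let $\psi$ be affine, and let $\sigma=0$. If $L\eps\leq r\leq1$ and $\alpha_{0}\leq\alpha\leq\infty$, then $K_{0}$ is the unique maximizer of $V_{\alpha}$ over $\mathscr{C}_{r}$.
\end{cor}

\begin{proof}
Here $K_{0}\in\mathscr{C}_{r}$, and every $K\in\mathscr{C}_{r}$ satisfies \eqref{eq:hyp} with $\Delta=0$. By \eqref{eq:basic}, $\Err(K)=0$ only for $K=K_{0}$.
\end{proof}

\begin{rem}
The corollary applies to the grids of Example \ref{exa:grid} when $r$ is a large fixed multiple of the spacing. There MVU is exact, although the graph distances have a relative error which does not tend to zero.
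\end{rem}

\section{Applications to MVU}\label{sec:mvu}

We return to the curved and noisy data of Definition \ref{def:data}. The optimal kernel need not have rank $d$, so we first check that keeping $d$ eigenfunctions does not change the order of the error. Root mean square bounds of this type are given in \cite{AJP20}. We need one for the mean error.

\begin{lem}\label{lem:feat}
Let $(\Omega,\mu)$ be $\eps$-regular with $\eps\leq\rho/4$, and let $K$ be a centered p.d. kernel. There is an orthogonal matrix $O$ such that
\[
\sum_{j>d}\lambda_{j}+\int|F_{K}(x)-Ox|\,d\mu(x)\leq C\Err(K).
\]
\end{lem}

\begin{proof}
Write $\Err=\Err(K)$. For a unit vector $v$, the ball $B(\rho v/2,\rho/4)$ has mass at least $c$. Hence $\Sigma\geq cI$. Define $G:\R^{d}\to\HK$ by $Gv=\int(x\cdot\Sigma^{-1}v)K_{x}\,d\mu(x)$. Then
\[
G^{*}K_{x}-x=\Sigma^{-1}\int y\,(K-K_{0})(y,x)\,d\mu(y).
\]
By \eqref{eq:basic}, $\int|G^{*}K_{x}-x|\,d\mu\leq C\Err$, and therefore $\|G^{*}G-I\|\leq C\Err$. It follows that
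\[
\int\|K_{x}-Gx\|^{2}d\mu=\tr K-\tr(G^{*}G\Sigma)\leq C\Err.
\]

Let $\Pi$ be the projection onto the leading $d$ eigenvectors of $T_{K}^{*}T_{K}$ (all of them, if there are fewer), and put $Q=I-\Pi$. The vector $F_{K}(x)$ lists the coordinates of $\Pi K_{x}$. Principal components give the best approximation of rank $d$, so
\[
\sum_{j>d}\lambda_{j}=\int\|QK_{x}\|^{2}d\mu\leq C\Err.
\]
The last two displays give $\int\|QGx\|^{2}d\mu\leq C\Err$, and hence $\|QG\|^{2}\leq C\Err$.

Put $W=\Pi G$. Then $W^{*}K_{x}=G^{*}K_{x}-(QG)^{*}QK_{x}$ and $W^{*}W=G^{*}G-(QG)^{*}QG$. Thus
\[
\int|W^{*}K_{x}-x|\,d\mu\leq C\Err,\qquad\|W^{*}W-I\|\leq C\Err.
\]
If $\Err$ is below a small constant, then $W(W^{*}W)^{-1/2}$ is an isometry of $\R^{d}$ onto the range of $\Pi$. So $(W^{*}W)^{-1/2}W^{*}K_{x}=O^{T}F_{K}(x)$ for an orthogonal $O$, and the claim follows. Otherwise, $\int|F_{K}(x)-x|\,d\mu\leq(1+\Err)^{1/2}+1\leq C\Err$.
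\end{proof}

The next theorem answers Question \ref{q}(ii). Its constants do not depend on the ambient dimension.

\begin{thm}\label{thm:rate}
There are $r_{0},C>0$, depending only on $d,\rho,A,\kappa$, with the following property. Let $(\Omega,\mu)$ be $\eps$-regular, let the data be as in Definition \ref{def:data}, and suppose that
\[
\max(2L\eps,\sqrt{\sigma})\leq r\leq r_{0},\qquad\alpha_{0}\leq\alpha\leq\infty.
\]
Then $V_{\alpha}$ attains its maximum on $\mathscr{C}_{r}$. For every maximizer $\widehat{K}$ there is an orthogonal $O$ such that $u(x)=F_{\widehat{K}}(x)-Ox$ satisfies
\begin{equation}\label{eq:rate}
\Err(\widehat{K})+\sum_{j>d}\lambda_{j}(\widehat{K})+\|u\|_{L^{1}(\mu)}\leq Cr^{2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:rms}
\|u\|_{L^{2}(\mu)}\leq Cr^{1+1/(d+1)},\qquad\max_{X}|u|\leq Cr^{2/(d+1)}.
\end{equation}
\end{thm}

\begin{proof}
Let $\ell=|x-y|\leq1/\kappa$. The image of $[x,y]$ under $\psi$ is a unit speed curve $g$ with $\|g''\|\leq\kappa$. So $\langle g'(t),g'(t')\rangle\geq1-\kappa^{2}(t-t')^{2}/2$. Integrating in $t$ and $t'$,
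\[
\ell^{2}-\kappa^{2}\ell^{4}/12\leq\|\psi(x)-\psi(y)\|^{2}\leq\ell^{2}.
\]
The noise is normal, so Taylor's formula gives $|\langle\psi(y)-\psi(x),\zeta(x)\rangle|\leq\kappa\sigma\ell^{2}/2$, and the same for $\zeta(y)$. Hence
\begin{equation}\label{eq:chord}
\ell^{2}\big(1-\kappa^{2}\ell^{2}/12-2\kappa\sigma\big)\leq\|\xi(x)-\xi(y)\|^{2}\leq\ell^{2}(1+2\kappa\sigma)+4\sigma^{2}.
\end{equation}

Recall that $\sigma\leq r^{2}$, and take $r_{0}$ small. Every pair with $|x-y|\leq r/2$ is an edge, since $r/2+2\sigma\leq r$. By \eqref{eq:chord}, every $K\in\mathscr{C}_{r}$ satisfies \eqref{eq:hyp} at radius $r/2$, with $\Delta=Cr^{4}$. In particular $\mathscr{C}_{r}$ is bounded by \eqref{eq:main}, so it is compact, and a maximizer exists.

Conversely, every edge has $|x-y|\leq\kappa(r+2\sigma)\leq2\kappa r$. By \eqref{eq:chord}, $(1-Cr^{2})K_{0}\in\mathscr{C}_{r}$. Now $V_{\alpha}$ is concave, $V_{\alpha}(0)=0$ and $V_{\alpha}(K_{0})\leq1$. So
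\[
V_{\alpha}(\widehat{K})\geq V_{\alpha}\big((1-Cr^{2})K_{0}\big)\geq V_{\alpha}(K_{0})-Cr^{2}.
\]
Corollary \ref{cor:alpha} gives $\Err(\widehat{K})\leq Cr^{2}$, and Lemma \ref{lem:feat} gives the rest of \eqref{eq:rate}.

For \eqref{eq:rms}, cut the path \eqref{eq:poly} into pieces of length at most $r/4$. Move each division point to a sample point within $\eps$. Consecutive points are then within $r/2$, so their $d_{\widehat{K}}$-distance is at most $r$. This shows that
\[
|u(x)-u(y)|\leq C_{2}(|x-y|+r),\qquad x,y\in X.
\]
Write $\max|u|=4C_{2}t$. If $t\leq r$, the bound on the maximum holds. Otherwise $|u|\geq2C_{2}t$ on a ball of radius $t\geq\eps$ centered in $X$. Then \eqref{eq:rate} gives $t\min(1,t)^{d}\leq Cr^{2}$, and again $t\leq Cr^{2/(d+1)}$. Finally, $\|u\|_{L^{2}}^{2}\leq\|u\|_{L^{1}}\max|u|$.
\end{proof}

With $r=\max(2L\eps,\sqrt{\sigma})$, the bound \eqref{eq:rate} is $C(\eps^{2}+\sigma)$.

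\begin{cor}\label{cor:iid}
Draw $n$ points as in Example \ref{exa:iid}, let $\sigma=0$, and run MVU with $r=C_{0}(\log n/n)^{1/d}$, where $C_{0}$ is a large constant. For large $n$, with probability at least $1-1/n$, every solution satisfies
\[
\Err(\widehat{K})+\min_{O}\frac{1}{n}\sum_{i=1}^{n}\big|F_{\widehat{K}}(x_{i})-O(x_{i}-\bar{x})\big|\leq C\Big(\frac{\log n}{n}\Big)^{2/d}.
\]
Here $\bar{x}$ is the sample mean, and the constants depend on $P$ and $\kappa$. If $\psi$ is affine, the left side is zero.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:rate} and Corollary \ref{cor:exact} to the recentered sample.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:rate} uses only two facts about the edges. They include all pairs with $|x-y|\leq r/2$, and they all satisfy $|x-y|\leq Cr$. So it applies to any graph with these properties.
\end{rem}

\section{Sharpness of the results}\label{sec:sharp}

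We show that $r^{2}$ is the true order of the error of MVU, that no method improves on $\eps^{2}+\sigma$, and that a star-shape condition is needed. We use the following inequality. For any $F:X\to\R^{d}$ and orthogonal $O$, since $|x|\leq1$,
\begin{equation}\label{eq:low}
\int|F-Ox|\,d\mu\geq\int(Ox-F)\cdot Ox\,d\mu\geq\frac{1}{2}\int\big(|x|^{2}-|F|^{2}\big)d\mu.
\end{equation}

\begin{lem}
Let $\psi(x)=(\cos x_{j},\sin x_{j})_{j\leq d}$ and $\sigma=0$. For every $\eps$-regular pair, every $r\in[L\eps,1]$ and every $K\in\mathscr{C}_{r}$,
\[
\Err(K)\geq cr^{2},\qquad\min_{O}\int|F_{K}(x)-Ox|\,d\mu\geq cr^{2}.
\]
\end{lem}

\begin{proof}
For $|t|\leq1$ we have $2-2\cos t\leq t^{2}-t^{4}/13$. So $s(x,y)\geq|x-y|^{4}/(13d)$ when $|x-y|\leq r$, and \eqref{eq:hyp} holds with $\Delta=0$. Let $|x|\leq\rho/4$. Then $w(x)\geq\rho/2$, and integration over $B(x+2he_{1},h)$ gives $m_{5}(x)\geq ch^{4}$. Hence $S\geq ch^{2}$. By \eqref{eq:strong}, $\tr K_{0}-\tr K\geq cr^{2}$. Now use \eqref{eq:basic} and \eqref{eq:low}, noting that $\int|F_{K}|^{2}d\mu\leq\tr K$.
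\end{proof}

In particular, the rate in Corollary \ref{cor:iid} is exact for that choice of $r$. The next argument hides a corrugation from the sample. For noiseless data this idea is used in \cite{AC23}.

\begin{thm}\label{thm:minimax}
Let $\rho=1/(2\sqrt{d})$, $\kappa=2$, and let $A=A(d)$ be large. Let $\eps>0$ and $\sigma\geq0$ be small. For every method which computes features $F$ from the data, there are an $\eps$-regular pair and data in $\R^{d+2}$, as in Definition \ref{def:data}, for which
\[
\min_{O}\int|F(x)-Ox|\,d\mu\geq c(\eps^{2}+\sigma).
\]
The same lower bound holds for the error $\Err$ of any estimated kernel.
\end{thm}

\begin{proof}
Put $\eps'=\eps/(4\sqrt{d})$. In the first model, $\Omega=[-\rho,\rho]^{d}$, $\mu$ is uniform on $\Omega\cap\eps'\mathbb{Z}^{d}$, and $\psi(x)=(x,0,0)$.

Let $0<b\leq1/2$ and $\theta=\sqrt{1-b^{2}}$. For the second model, stretch $\Omega$ and $\mu$ by the factor $1/\theta$ in the first coordinate, and use
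\[
\widetilde{\psi}(x)=\big(\theta x_{1},x_{2},\dots,x_{d},\ b^{2}(\cos(x_{1}/b)-1),\ b^{2}\sin(x_{1}/b)\big)
\]
with no noise. Both pairs are $\eps$-regular, and both maps satisfy Definition \ref{def:data}.

The data of the second model are those of the first, with a normal noise of size at most $2b^{2}$. This noise is allowed if $2b^{2}=\sigma$. It vanishes on the sample if $2\pi b\theta=\eps'$. Taking the larger of these two values of $b$, we get identical data with $b^{2}\geq c(\eps^{2}+\sigma)$.

The latent variances of the two models differ by at least $cb^{2}$. By \eqref{eq:low} and \eqref{eq:basic}, the two latent configurations are at distance at least $cb^{2}$ in either loss. The triangle inequality finishes the proof.
\end{proof}

Thus MVU is minimax optimal over regular samples. Our last result concerns the shape of the domain. For smooth simply connected planar domains, it leaves only the borderline case in which $\Omega$ is star-shaped with respect to its mean, but with respect to no ball around it.

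\begin{thm}
Let $\Omega\subset\R^{2}$ be the compact region bounded by a smooth Jordan curve. Let $P$ have mean $0$ and a positive density on $\Omega$. Suppose that $[0,x]\not\subset\Omega$ for some $x\in\Omega$. Draw $n$ independent points from $P$, and let $\xi(x)=x$ and $r_{n}\to0$. Then almost surely, any solutions $\widehat{K}_{n}$ of MVU satisfy $\liminf\Err(\widehat{K}_{n})>0$.
\end{thm}

\begin{proof}
The intrinsic metric $d_{\Omega}$ is CAT(0) \cite{Bis08}. We use two facts about such spaces \cite[Chapters II.1 and II.3]{BH99}. First,
\[
d_{\Omega}(x,y)^{2}\geq d_{\Omega}(b,x)^{2}+d_{\Omega}(b,y)^{2}-2d_{\Omega}(b,x)d_{\Omega}(b,y)\cos\angle_{b}(x,y).
\]
Second, as $b\neq x$ starts to move at unit speed along the geodesic toward $y$, the derivative of $d_{\Omega}(b,x)$ is $-\cos\angle_{b}(x,y)$. Also, since the boundary is smooth, $d_{\Omega}(x,y)/|x-y|\to1$ uniformly as $|x-y|\to0$.

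Let $b$ minimize $\Phi(b)=\int d_{\Omega}(b,x)^{2}dP(x)$. At a boundary point, every geodesic makes an angle at most $\pi/2$ with the inner normal. The angle is smaller for geodesics ending in a small disc on that normal. So $\Phi$ decreases along the normal, and $b$ is interior.

Let $f(x)\in\R^{2}$ be $d_{\Omega}(b,x)$ times the initial direction of the geodesic from $b$ to $x$. By the first fact, $f$ is $1$-Lipschitz for $d_{\Omega}$. By the second, $\int f\,dP=0$. Its variance is therefore
\[
\Phi(b)\geq\int|x-b|^{2}dP=\int|x|^{2}dP+|b|^{2}.
\]
If $\Phi(b)=\int|x|^{2}dP$, then $b=0$ and $d_{\Omega}(0,x)=|x|$ on $\Omega$, contrary to the assumption. So $\Phi(b)>\int|x|^{2}dP$.

A multiple $(1-o(1))f$, centered on the sample, defines a kernel in $\mathscr{C}_{r_{n}}$. By the law of large numbers, $\liminf\tr\widehat{K}_{n}\geq\Phi(b)$. The claim follows from \eqref{eq:basic}.
\end{proof}

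\begin{example}
For noiseless $\eps$-regular samples, Table \ref{tab} compares the orders of the error bounds for MVU. The earlier bounds need only that the sample be $\eps$-dense, while ours use the mass condition (iii) of Definition \ref{def:reg}.
\end{example}

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{PG12,AJP20} & This paper\\
\hline
Domain & convex & star-shaped\\
\hline
Mean error at radius $r$ & $r^{2}+(\eps/r)^{2}$ & $r^{2}$\\
\hline
The same, for flat data & $(\eps/r)^{2}$ & $0$\\
\hline
Best radius & $\eps^{1/2}$ & $\eps$\\
\hline
Mean error at best radius & $\eps$ & $\eps^{2}$ (minimax)\\
\hline
Root mean square error & $\eps$ & $\eps^{1+1/(d+1)}$\\
\hline
\end{tabular}
\medskip
\caption{Error bounds for MVU, up to constants.}\label{tab}
\end{table}

\begin{thebibliography}{SBXD06}

\bibitem[AC23]{AC23} E. Arias-Castro and P. A. Chau, \emph{Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting}, Inf. Inference \textbf{12} (2023); arXiv:2011.12478.

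\bibitem[AJP20]{AJP20} E. Arias-Castro, A. Javanmard, and B. Pelletier, \emph{Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning}, J. Mach. Learn. Res. \textbf{21} (2020); arXiv:1810.09569.

\bibitem[AL19]{AL19} E. Arias-Castro and T. Le Gouic, \emph{Unconstrained and curvature-constrained shortest-path distances and their approximation}, Discrete Comput. Geom. \textbf{62} (2019).

\bibitem[AP13]{AP13} E. Arias-Castro and B. Pelletier, \emph{On the convergence of maximum variance unfolding}, J. Mach. Learn. Res. \textbf{14} (2013); arXiv:1209.0016 (section numbers refer to this version).

\bibitem[BH99]{BH99} M. R. Bridson and A. Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, 1999.

\bibitem[Bis08]{Bis08} R. L. Bishop, \emph{The intrinsic geometry of a Jordan domain}, Int. Electron. J. Geom. \textbf{1} (2008).

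\bibitem[Con82]{Con82} R. Connelly, \emph{Rigidity and energy}, Invent. Math. \textbf{66} (1982).

\bibitem[DS91]{DS91} P. Diaconis and D. Stroock, \emph{Geometric bounds for eigenvalues of Markov chains}, Ann. Appl. Probab. \textbf{1} (1991).

\bibitem[JM13]{JM13} A. Javanmard and A. Montanari, \emph{Localization from incomplete noisy distance measurements}, Found. Comput. Math. \textbf{13} (2013); arXiv:1103.1417.

\bibitem[JST23]{JST23} P. E. T. Jorgensen, M.-S. Song, and J. Tian, \emph{Conditional mean embeddings and optimal feature selection via positive definite kernels}, arXiv:2305.08100 (2023).

\bibitem[PG12]{PG12} A. Paprotny and J. Garcke, \emph{On a connection between maximum variance unfolding, shortest path problems and Isomap}, AISTATS, 2012.

\bibitem[SBXD06]{SBXD06} J. Sun, S. Boyd, L. Xiao, and P. Diaconis, \emph{The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem}, SIAM Rev. \textbf{48} (2006).

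\bibitem[TSL00]{TSL00} J. B. Tenenbaum, V. de Silva, and J. C. Langford, \emph{A global geometric framework for nonlinear dimensionality reduction}, Science \textbf{290} (2000).

\bibitem[Wen05]{Wen05} H. Wendland, \emph{Scattered data approximation}, Cambridge University Press, 2005.

\bibitem[WS06]{WS06} K. Q. Weinberger and L. K. Saul, \emph{Unsupervised learning of image manifolds by semidefinite programming}, Int. J. Comput. Vis. \textbf{70} (2006).

\bibitem[WSS04]{WSS04} K. Q. Weinberger, F. Sha, and L. K. Saul, \emph{Learning a kernel matrix for nonlinear dimensionality reduction}, ICML, 2004.

\end{thebibliography}
\end{document}
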